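# Naive Derivatives of a Single Spline Fit Satisfy Sharp Oracle Inequalities Against Arbitrary Pilot Estimators over Hölder Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much is lost when all derivatives of a regression function are estimated by differentiating one fit. Given $M$ arbitrary pilot estimates of each derivative, computed from independent data, we construct a single spline whose derivatives have integrated squared error at most that of the best pilot plus a remainder. The leading constant is one, and the bound holds simultaneously for all orders $r<p$ and all boxes $I\subset[0,1]^d$. We assume unknown Hölder smoothness $p$ no larger than the spline order, known upper bounds on the Hölder radius and the error variance, a nondegenerate design, and $\log M\le n/2$. For $p>d/2$ the remainder is of order $|I|^{r/p}\{\log(Mn)/n\}^{1-r/p}$. If $M$ is a power of $n$ and $I$ is a cube with $|I|\gg n^{-d/(2p+d)}\log n$, this is negligible relative to the minimax rate. For normal errors and designs of bounded density, no procedure then has a remainder of smaller order.

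## 1. Introduction

Suppose that we observe
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the $x_i$ lie in $\mathcal K=[0,1]^d$ and the errors are independent with mean zero and bounded variance. Often several derivatives of $f$ are wanted along with $f$. A growth study, for instance, reports height, velocity and acceleration, and these curves ought to be derivatives of one another.

One approach is to build a separate estimator for each derivative. Examples are local polynomials with order-specific bandwidths (Fan and Gijbels, 1996), difference quotients (De Brabanter et al., 2013; Dai et al., 2016), and tuning criteria or penalties designed for derivatives (Charnigo et al., 2011; Simpkin and Newell, 2013). The *naive* approach is to fit $f$ once and differentiate. The usual objection to it is that the best amount of smoothing can depend on the order of the derivative (Wahba and Wang, 1990).

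Antwi Boasiako and Staudenmayer (2022) showed that naive penalized spline estimators can attain the optimal rates of Stone (1982). In their simulations, however, the naive estimator falls behind an oracle that tunes each derivative separately, and the gap widens with the order. Rates cannot tell us whether such a gap is an unavoidable cost of using one fit.

Related results concern particular estimators. Liu and Li (2022) obtain nearly optimal rates for derivatives of Gaussian process posteriors. Li and Werner (2020) show that spectral regularization tuned for prediction is rate optimal in a stronger norm. Jahn and Kirilin (2025) show that spectral cut-off tuned by generalized cross validation (GCV) is within a constant factor of its oracle. Closest to our question, Efromovich (1998) constructs one estimator that attains the exact minimax constants for a function and its derivatives over a Sobolev class. Aggregation theory does handle arbitrary competitors with leading constant one (Nemirovski, 2000; Tsybakov, 2003; Juditsky et al., 2008), but it treats one loss at a time. Remark 3 shows that no rule that selects or linearly combines competing fits can do this for two derivative orders at once.

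We show that, over Hölder classes, using one fit has no first-order cost. Take any pilot estimates of $f$ and its derivatives that are independent of the data in (1.1). They need not be smooth, linear or consistent with each other. Under the assumptions of Section 3.2, we construct one spline whose derivatives match the best pilot for every order below the smoothness and on every box, up to an explicit remainder. The best pilot may change with the order, the box and $f$. The comparison holds at each $f$ in the class, not just in the worst case. We also prove lower bounds on the remainder.

Our estimator is naive in the sense that it is fitted once and then differentiated without retuning. It is not the ordinary GCV-tuned penalized spline: its construction takes all derivative orders into account.

The central idea comes from online learning. Chernov and Vovk (2009) show that one forecaster can compete with experts who each use their own loss function, and Freund et al. (1997) treat experts who specialize in regions. A related fact is Shinozaki's lemma, that admissibility transfers between quadratic losses (see Rao, 1976). In online learning the losses are observed. Derivative losses are not observed, and they are not bounded by the prediction loss. We handle this with the duality used for linear functionals by Donoho (1994) and a selection rule in the style of Lepski (1990). We also use the quadratic factor of Catoni (2012) for heavy tails, and second-order weight corrections as in Wintenberger (2017).

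Section 2 defines the estimator and Section 3 states the main results. Section 4 applies them to oracle-tuned and other competing methods, and Section 5 concludes. All proofs are in the appendix.

## 2. Penalized Splines & the Naive Derivative Estimator

### 2.1 Splines

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mathcal K)$, and $\partial^\alpha$ for a partial derivative of order $|\alpha|$. Fix $q\ge2$. Let $\mathcal S_k$ be the tensor product splines of order $q$ with simple knots at the multiples of $2^{-k}$. These spaces are nested. Let $K=2^{k_n}$ be the largest power of two with $K^d\le n/\log^2n$, and put $\mathcal S=\mathcal S_{k_n}$.

For $p>0$, the Hölder class $\mathcal H(p,B)$ consists of the functions with $\|f\|_\infty\le B$ and
$$|\partial^\alpha f(x)-\partial^\alpha f(x')|\le B|x-x'|^{p-|\alpha|}\quad\text{whenever }|\alpha|=\lceil p\rceil-1.$$

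We use two standard facts. First, norms on polynomials of bounded degree are equivalent. Hence, for $s\in\mathcal S_k$, $|\alpha|\le q-1$ and a knot cell $Q$ of side $2^{-k}$,
$$\sup_Q|\partial^\alpha s|\le C_0\,2^{k|\alpha|}\Big(\frac1{|Q|}\int_Qs^2\Big)^{1/2}.\tag{2.1}$$
Second, there are local, uniformly bounded quasi-interpolants $\Pi_k$ with values in $\mathcal S_k$ that reproduce polynomials of order $q$ (Schumaker, 2007, Chapters 6 and 12). Subtracting a local Taylor polynomial and using (2.1) gives
$$\|\partial^\alpha(f-\Pi_kf)\|_\infty\le C_1B\,2^{-k(p-|\alpha|)},\qquad f\in\mathcal H(p,B),\quad|\alpha|<p\le q.\tag{2.2}$$
The constants $C_0$ and $C_1\ge1$ depend only on $q$ and $d$.

### 2.2 Penalized Splines Centered at Pilot Estimates

The inputs are numbers $B>0$ and $\rho\in(0,1]$ and, for each $\alpha$ with $|\alpha|\le q-1$, pilot estimates $g_{\alpha,1},\dots,g_{\alpha,M}\in L_2(\mathcal K)$ of $\partial^\alpha f$. Each pilot contributes penalties that pull a derivative of the fit toward it. The smoothing parameter of a penalty grows when prediction residuals suggest that the pilot is better than the current fit.

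**Targets.** A target is a triple $l=(\alpha,m,I)$, where $m\le M$ and $I$ is an axis-parallel box with vertices in $\{0,1/n,\dots,1\}^d$. Put
$$D_ls=1_I\,\partial^\alpha s,\qquad g_l=1_I\,g_{\alpha,m}.$$
There are $N\le q^dM(n+1)^{2d}$ targets.

**Smoothness levels.** Let
$$G=\lceil\log n\rceil,\qquad\Lambda=\log(2NqG\,n^{2q}),\qquad A=2C_1B,\qquad\eta=\frac1{250A^2}.$$
For $j=0,\dots,qG-1$, put $p_j=q-j/G$ and define
$$\mathcal C_j=\Big\{s\in\mathcal S:\ \|s\|_\infty\le A,\ \ \min_{s'\in\mathcal S_k}\|s-s'\|_\infty\le A2^{-kp_j}\text{ for }0\le k\le k_n\Big\},$$
$$\tau_j=A\max\{(\Lambda/n)^{1/2},\,K^{-p_j}\}.$$
The sets $\mathcal C_j$ are compact, convex and symmetric. Both $\mathcal C_j$ and $\tau_j$ are nondecreasing in $j$.

For each pair $a=(l,j)$, let $h_a$ minimize $\|D_lh-g_l\|$ over $h\in\mathcal C_j$. Let $\kappa_a$ be the smallest number $\kappa\ge1$ such that
$$\|D_ls\|\le\kappa\big(\tfrac12\sqrt\rho\,\|s\|+\tau_j\big)\quad\text{for all }s\in2\mathcal C_j.\tag{2.3}$$

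**One pass through the data.** Put the observations in a uniformly random order $(X_1,Y_1),\dots,(X_n,Y_n)$, and let $T=\lfloor n/2\rfloor$. Define
$$\langle v,s\rangle_t=\frac1{n-t+1}\sum_{i\ge t}v(X_i)s(X_i),$$
with seminorm $\|\cdot\|_t$. This depends only on which observations are still unused before step $t$. Call step $t$ *regular* if $\|s\|_t\ge\frac12\sqrt\rho\,\|s\|$ for all $s\in\mathcal S$.

There is one pass for each $J\in\{0,\dots,qG-1\}$. Pass $J$ uses the pairs $a=(l,j)$ with $j\ge J$ and starts from weights $W_{a,1}=1$. For $t=1,\dots,T$ it does the following.

1. Compute the penalized spline
$$s_t=\arg\min_{s\in\mathcal C_J}\sum_a\lambda_{a,t}\|D_l(s-h_a)\|^2,\qquad\lambda_{a,t}=W_{a,t}/\kappa_a^2.\tag{2.4}$$
Put $u_{a,t}=D_l(h_a-s_t)$ and $U_{a,t}=\|u_{a,t}\|^2/\kappa_a^2$. If the step is not regular, keep the weights unchanged and go to the next $t$.

2. For each $a$, choose $v_{a,t}\in\mathcal S$ with $\|v_{a,t}\|_t^2\le U_{a,t}$ and
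$$\big|\kappa_a^{-2}\langle u_{a,t},D_ls\rangle-\langle v_{a,t},s\rangle_t\big|\le\tau_j\sqrt{U_{a,t}}\quad\text{for all }s\in2\mathcal C_j.\tag{2.5}$$
Lemma 1 shows that this is possible.

3. Set $W_{a,t+1}=W_{a,t}\,\omega_{a,t}$, where
$$\begin{gathered}\omega_{a,t}=1+\xi_{a,t}+\tfrac12\xi_{a,t}^2-b_{a,t},\\ \xi_{a,t}=\eta\,v_{a,t}(X_t)\{Y_t-s_t(X_t)\},\qquad b_{a,t}=\eta\big(U_{a,t}/8+9\tau_j^2\big).\end{gathered}\tag{2.6}$$

When a choice is not unique, we take the solution of least $L_2$ norm. The pass returns
$$\hat f_J=\frac1T\sum_{t\le T}s_t,\qquad\Phi_J=\sum_aW_{a,T+1}.$$

**The estimator.** Let $\hat J$ be the smallest $J$ with $\Phi_J\le e^\Lambda$, or $qG-1$ if there is none. The fit is the spline $\hat f=\hat f_{\hat J}$, and we estimate every $\partial^\alpha f$ by $\partial^\alpha\hat f$.

## 3. Main Results

### 3.1 Notation

Boxes and cubes are axis-parallel subsets of $\mathcal K$. We write $|I|$ for the volume of $I$ and $\|g\|_I^2=\int_Ig^2$. Put
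$$\psi_n=\max\Big\{\frac{\log(Mn)}n,\ K^{-2p}\Big\}.$$
If $p>d/2$, then $\psi_n=\log(Mn)/n$ for large $n$.

### 3.2 Assumptions

1. The errors are independent, with mean zero and variances at most $B^2$.
2. The design is fixed, and $n^{-1}\sum_is(x_i)^2\ge\rho\|s\|^2$ for all $s\in\mathcal S$, where $(\log n)^{-1/2}\le\rho\le1$.
3. The pilots are fixed functions, and $\log M\le n/2$.
4. $f\in\mathcal H(p,B)$ for some unknown $p\in(0,q]$.

Random designs and independently computed pilots are covered by conditioning. Section 4 removes the need to know $B$ and $\rho$, at the cost of logarithmic factors.

**Theorem 1.** *There are constants $C$ and $n_0$, depending only on $p$, $q$ and $d$, such that the following holds under Assumptions 1–4 for $n\ge n_0$. With probability at least $1-2n^{-2q}$, simultaneously for all $\alpha$ with $r=|\alpha|<p$ and all boxes $I$,*
$$\|\partial^\alpha\hat f-\partial^\alpha f\|_I^2\ \le\ \min_{m\le M}\|g_{\alpha,m}-\partial^\alpha f\|_I^2+\frac{CB^2}\rho\,|I|^{r/p}\,\psi_n^{1-r/p}.\tag{3.1}$$
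*For each such $\alpha$ and $I$, the expectation of the left side satisfies the same bound.*

The next theorem bounds the remainder from below. It applies even to procedures that deal with only one derivative on one cube. For an arbitrary estimator $\hat g$ of $\partial^\alpha f$, define
$$\operatorname{Reg}(\hat g)=\sup_{f\in\mathcal H(p,B)}\Big\{\mathbb E\|\hat g-\partial^\alpha f\|_I^2-\min_{m\le M}\|g_{\alpha,m}-\partial^\alpha f\|_I^2\Big\},$$
and put $\Gamma(\ell)=|I|^{r/p}(\ell/n)^{1-r/p}$.

**Theorem 2.** *Let the errors be independent $N(0,\sigma^2)$. Fix $B,R>0$, $\gamma\in(0,1]$ and $\alpha$ with $r=|\alpha|<p$. Let $M\ge2$, and let $I$ be a cube containing at most $Rn|I|$ points of a fixed design. There are $c>0$ and $n_0$, not depending on $M$, $I$ or the design, such that for $n\ge n_0$:*

*(a) If $\log M\le|I|n^{d/(2p+d)}$, there are pilots for which every estimator has $\operatorname{Reg}(\hat g)\ge c\,\Gamma(\log M)$.*

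*(b) If $\log(Mn)\le|I|n^{d/(2p+d)}$, there are pilots, one of them zero, such that every estimator whose risk at $f=0$ is at most $n^{-\gamma}\Gamma(\log(Mn))$ has $\operatorname{Reg}(\hat g)\ge c\,\Gamma(\log(Mn))$.*

*(c) If $I=\mathcal K$, there are pilots for which every estimator has $\operatorname{Reg}(\hat g)\ge c\,n^{-2(p-r)/d}$.*

### 3.3 Remarks

In these remarks $B$ and $\rho$ are fixed.

**Remark 1** (Size of the remainder). Let $p>d/2$ and let $M$ be at most a power of $n$. Stone's rate corresponds to a squared error of order $|I|n^{-2(p-r)/(2p+d)}$ on $I$. The ratio of the remainder in (3.1) to this quantity is of order
$$\Big(\frac{\log n}{|I|\,n^{d/(2p+d)}}\Big)^{1-r/p}.$$
For $d=1$, the ratio tends to zero on every interval that is much longer than $\log n$ optimal bandwidths. For example, take $d=1$, $p=4$ and $I=[0,1]$. Up to logarithms, the remainders for $f$, $f'$ and $f''$ are $n^{-1}$, $n^{-3/4}$ and $n^{-1/2}$. The optimal squared rates are $n^{-8/9}$, $n^{-2/3}$ and $n^{-4/9}$.

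**Remark 2** (Optimality). Let $p>d/2$, and consider the cubes and errors covered by Theorem 2. If $M$ is at least a positive power of $n$, part (a) shows that the remainder has the best possible order. Serving all orders and all boxes with one fit, without knowing $p$, then costs only a constant factor in the remainder.

For smaller $M$, the factor $\log n$ is the price of not knowing $p$ when $1\le r<p<q$. Indeed $0\in\mathcal H(q,B)$, so any procedure that obeys Theorem 1 at smoothness $q$ meets the condition of part (b) for some $\gamma>0$. For $p\le d/2$ and $I=\mathcal K$, part (c) shows that the term $K^{-2p}$ in $\psi_n$ is needed, up to logarithms.

**Remark 3** (Selection and stacking do not suffice). Let $d=1$, $\phi_k(x)=\sqrt2\sin(2\pi kx)$, $f=\phi_1+2\phi_2$ and $f_\theta=\theta(\phi_1+\phi_2)$. Then
$$\|f_\theta-f\|^2=\tfrac12+2\big(\theta-\tfrac32\big)^2,\qquad\frac{\|f_\theta'-f'\|^2}{4\pi^2}=\tfrac45+5\big(\theta-\tfrac95\big)^2.$$
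Take $f_{3/2}$ and $f_{9/5}$ as the competing fits. Every linear combination of them is some $f_\theta$. It therefore loses a fixed amount for either $f$ or $f'$, however large $n$ is.

A penalty of the form (2.4) does better. Over the span of $\phi_1$ and $\phi_2$, the minimizer of $\|s-f_{3/2}\|^2+\|s'-f_{9/5}'\|^2/(8\pi^2)$ is $1.6\phi_1+1.7\phi_2$. Its two losses are $0.45<1/2$ and $0.72<4/5$, so it beats each competitor at that competitor's own task.

## 4. Comparison with the Oracle and Other Methods

The comparisons in this section are analytical; we report no simulations. Throughout, $f\in\mathcal H(p,L)$ for fixed unknown $L$ and $p\le q$, and $\log M\le n^{o(1)}$. When the procedure of Section 2 is applied to $n'$ observations, we take $B=\log n'$ and $\rho=(\log n')^{-1/2}$. Put
$$e_r=\frac{p-r}{\max(p,d/2)}.$$
For every $d$ and $r<p$, this exceeds Stone's exponent $(p-r)/(p+d/2)$.

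### 4.1 Oracle-tuned linear smoothers

Call an estimator *linear* if it equals $\sum_iw_i(x)y_i$ for nonrandom $w_i\in L_2(\mathcal K)$. Penalized splines, local polynomials and difference quotients are linear once their tuning parameters are fixed.

**Corollary 1.** *Let the errors be independent $N(0,\sigma^2)$ with $\sigma$ known, and let the design satisfy Assumption 2 with a fixed positive constant. For each $\alpha$, let $\hat g_{\alpha,1},\dots,\hat g_{\alpha,M}$ be linear estimators based on all $n$ observations. There is a randomized spline estimator $\hat f$ such that, uniformly over boxes $I$ and $r=|\alpha|<p$,*
$$\mathbb E\|\partial^\alpha\hat f-\partial^\alpha f\|_I^2\le\Big(1+\frac1{\log n}\Big)\min_m\mathbb E\|\hat g_{\alpha,m}-\partial^\alpha f\|_I^2+|I|^{r/p}n^{-e_r+o(1)}.$$

For $d=1$, the grid $x_i=i/n$ satisfies the design condition for large $n$, because
$$\Big|\frac1n\sum_is(x_i)^2-\|s\|^2\Big|\le\frac1n\int_0^1|(s^2)'|\le\frac{CK}n\|s\|^2.$$
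Now take the linear estimators to be penalized splines on a grid of smoothing parameters. The minimum in Corollary 1 is then the risk of an oracle that uses the true $f$ to tune each derivative separately, as in Remark 2 of Antwi Boasiako and Staudenmayer (2022). One fit matches all of these oracles, up to a factor tending to one and a term of smaller order than Stone's rate.

### 4.2 Arbitrary methods

**Corollary 2.** *Let the pairs $(x_i,y_i)$ be independent and identically distributed with $\mathbb E(y\mid x)=f(x)$. Suppose that $\operatorname{Var}(y\mid x)$ is bounded and that $x$ has a density bounded away from zero on $\mathcal K$. Let the $\hat g_{\alpha,m}$ be arbitrary estimators computed from the first $n_1=n-\lceil n/\log n\rceil$ observations. Apply Section 2 to the remaining observations with these pilots. Then, uniformly over boxes $I$ and $r=|\alpha|<p$,*
$$\mathbb E\|\partial^\alpha\hat f-\partial^\alpha f\|_I^2\le\mathbb E\min_m\|\hat g_{\alpha,m}-\partial^\alpha f\|_I^2+|I|^{r/p}n^{-e_r+o(1)}.$$
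*The remainder is uniform over distributions with the same $p$, $L$, variance bound and lower density bound.*

Here the minimum is inside the expectation, so the benchmark may choose its method after seeing the realized errors. The competitors lose only a vanishing fraction of the sample.

As a special case, consider any model that satisfies these conditions uniformly and whose minimax risks are asymptotic to $c_\alpha n^{-2(p-|\alpha|)/(2p+d)}$ with $c_\alpha>0$. Choosing a nearly minimax pilot for each $|\alpha|<p$ shows that one fit attains all the constants $c_\alpha$. This is the kind of conclusion that Efromovich (1998) reached for a Sobolev class.

## 5. Conclusion

For Hölder regression functions and integrated squared error, separate estimators for separate derivatives offer no first-order advantage. Under our assumptions, any polynomially large collection of independently computed pilots can be merged into one spline. Its derivatives are as accurate as the best pilots, up to a remainder of smaller order than the minimax rate. In the cases listed in Remark 2, the order of that remainder cannot be improved.

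Our constants are large and the procedure carries many weights, so we do not propose it for routine use in its present form. The results do not say that ordinary GCV tuning matches the oracle. We also leave open whether arbitrary nonlinear competitors can be matched without holding out any observations.

## Appendix

### A.1 Proof of Theorem 1

We first show that the total weight stays small in a pass whose constraint set contains a good approximation to $f$. We then show that, in that pass or any earlier one, a small final weight forces the fit to be nearly as good as the corresponding pilot.

Below, $C$ depends only on $p,q,d$, and $n$ is large enough that $\Lambda\le n$ and $1/G\le p$. Let $\mathcal F_t$ be generated by the indices and responses of the first $t$ observations in the random order. Write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$. The quantities $W_{a,t}$, $s_t$, $u_{a,t}$ and $v_{a,t}$, and the regularity of step $t$, are $\mathcal F_{t-1}$-measurable.

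Let $j^*$ be the smallest $j$ with $p_j\le p$. Then $p-p_{j^*}<1/G$ and $K\le n$, so
$$2^{-kp}\le2^{-kp_{j^*}}\le e\,2^{-kp}\qquad(0\le k\le k_n).\tag{A.1}$$
Put $s^*=\Pi_{k_n}f$ and $\tau=\tau_{j^*}$. By (2.2), $\|s^*\|_\infty\le A$ and $\|s^*-\Pi_kf\|_\infty\le A2^{-kp}$ for $k\le k_n$. Also $\log(Mn)\le\Lambda\le C\log(Mn)$. Therefore
$$s^*\in\mathcal C_{j^*},\qquad\|f-s^*\|_\infty\le\tau/2,\qquad A^2\psi_n\le\tau^2\le CA^2\psi_n.\tag{A.2}$$

In any pass, for a pair $a=(l,j)$ of that pass with $j\ge j^*$, define
$$Z_{a,t}=\kappa_a^{-2}\langle u_{a,t},D_l(s^*-s_t)\rangle.$$
By Lemma 2, all weights are positive, and at a regular step
$$\mathbb E_t\,\omega_{a,t}\le1+\eta Z_{a,t},\qquad\mathbb E_t\,\omega_{a,t}^{-1}\le\exp\{-\eta(Z_{a,t}-0.4U_{a,t}-29\tau_j^2)\}.\tag{A.3}$$

**Step 1: pass $j^*$ is accepted.** In this pass, $s_t$ minimizes (2.4) over a convex set that contains $s^*$. The derivative of the objective at $s_t$ in the direction $s^*-s_t$ is therefore nonnegative. This says that
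$$\sum_aW_{a,t}Z_{a,t}\le0.$$
Every pair in this pass has $j\ge j^*$. By (A.3), $\sum_aW_{a,t}$ is a positive supermartingale, and its initial value is at most $NqG$. Markov's inequality gives
$$\mathbb P(\Phi_{j^*}>e^\Lambda)\le NqG\,e^{-\Lambda}=\tfrac12n^{-2q}.$$
Outside this event,
$$\hat J\le j^*,\qquad\Phi_{\hat J}\le e^\Lambda,\qquad\hat f\in\mathcal C_{j^*}.\tag{A.4}$$

**Step 2: a small weight bounds the average of $Z_{a,t}$.** Fix a pass $J\le j^*$ and a target $l$, and put $a=(l,j^*)$. This pair takes part in pass $J$. By (A.3), the running product over regular steps of
$$\omega_{a,t}^{-1}\exp\{\eta(Z_{a,t}-0.4U_{a,t}-29\tau^2)\}$$
is a positive supermartingale starting from one. Its final value exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. There are at most $NqG$ choices of $(J,l)$. So with probability at least $1-\frac12n^{-2q}$, none of these final values exceeds $e^\Lambda$.

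By Lemma 3, all steps are regular with probability at least $1-n^{-2q}$. Let $\Omega$ be the intersection of these two events with (A.4). Then $\mathbb P(\Omega)\ge1-2n^{-2q}$.

On $\Omega$, consider pass $\hat J$. We have $W_{a,T+1}\le\Phi_{\hat J}\le e^\Lambda$. Taking logarithms and using $T\ge n/3$ gives, for every $l$,
$$\frac1T\sum_{t\le T}(Z_{a,t}-0.4U_{a,t})\le29\tau^2+\frac{2\Lambda}{\eta T}\le1529\,\tau^2.\tag{A.5}$$

**Step 3: comparison with the pilot.** We use the identity
$$\|w-\varphi\|^2-\|z-\varphi\|^2=-\|z-w\|^2+2\langle z-w,\varphi-w\rangle,\tag{A.6}$$
with $\varphi=D_lf$. Put $\beta=\|D_l(f-s^*)\|$.

First take $w=D_ls_t$ and $z=D_lh_a$, so that $z-w=u_{a,t}$. Since $2\beta\|u_{a,t}\|\le0.2\|u_{a,t}\|^2+5\beta^2$,
$$\begin{aligned}\|D_l(s_t-f)\|^2-\|D_l(h_a-f)\|^2&\le-\|u_{a,t}\|^2+2\kappa_a^2Z_{a,t}+2\beta\|u_{a,t}\|\\&\le2\kappa_a^2(Z_{a,t}-0.4U_{a,t})+5\beta^2.\end{aligned}$$

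Next take $w=D_lh_a$ and $z=g_l$. Here $w$ is the projection of $z$ on the convex set $D_l\mathcal C_{j^*}$, so $\langle z-w,D_ls^*-w\rangle\le0$. Hence
$$\|D_l(h_a-f)\|^2-\|g_l-D_lf\|^2\le-\|z-w\|^2+2\beta\|z-w\|\le\beta^2.$$

Add the two bounds, average over $t$, and apply Jensen's inequality and (A.5). On $\Omega$, for every target,
$$\|D_l(\hat f-f)\|^2\le\|g_l-D_lf\|^2+6\beta^2+3058\,\kappa_a^2\tau^2.\tag{A.7}$$
Here and below we consider only targets with $r=|\alpha|<p$.

**Step 4: the remainder.** Let $l=(\alpha,m,I)$. By (2.2),
$$\beta^2\le A^2|I|K^{-2(p-r)}\le A^2|I|^{r/p}\psi_n^{1-r/p}.$$
Suppose that $|I|\ge\psi_n$. Let $k$ be the smallest nonnegative integer with $|I|2^{-2kp}\le\psi_n$. Then $k\le k_n$, because $K^{-2p}\le\psi_n$, and $2^k\le2(|I|/\psi_n)^{1/(2p)}$. Lemma 4 and (A.2) give
$$\|D_ls\|\le C2^{kr}(\|s\|+\tau)\qquad(s\in2\mathcal C_{j^*}).$$
Comparing this with (2.3) shows that $\kappa_a^2\le C\rho^{-1}(|I|/\psi_n)^{r/p}$. Together with (A.2) and (A.7), this proves (3.1) for grid boxes with $|I|\ge\psi_n$.

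On $\Omega$ we have $\hat f-s^*\in2\mathcal C_{j^*}$. Lemma 4 and (2.2) then give $\|\partial^\alpha(\hat f-f)\|_\infty\le CA$. So any measurable set $V$ with $|V|\le2d\psi_n$ satisfies
$$\int_V(\partial^\alpha\hat f-\partial^\alpha f)^2\le CA^2|V|\le CA^2|V|^{r/p}\psi_n^{1-r/p}.\tag{A.8}$$
This proves (3.1) for the remaining grid boxes.

An arbitrary box $I$ contains a grid box $I'$, possibly empty, with $|I\setminus I'|\le2d/n\le2d\psi_n$. Apply (3.1) to $I'$ and (A.8) to $I\setminus I'$. A pilot's loss on $I'$ is at most its loss on $I$, so (3.1) holds for $I$.

Finally, $\hat f\in\mathcal S$ and $\|\hat f\|_\infty\le A$ always hold. By (2.1) and (2.2),
$$\|\partial^\alpha(\hat f-f)\|_\infty\le CAn^{q-1}.\tag{A.9}$$
The complement of $\Omega$ thus contributes at most $CA^2|I|n^{-2}$ to the expected loss, which is absorbed in the remainder. ∎

### A.2 Technical Lemmas

We keep the notation and assumptions of Section A.1, and drop the subscripts $a$ and $t$ where possible.

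**Lemma 1.** *At a regular step there is $v\in\mathcal S$ with $\|v\|_t^2\le U$ that satisfies (2.5).*

*Proof of Lemma 1.* At a regular step, $\|\cdot\|_t$ is a norm on $\mathcal S$. The sets $\{v\in\mathcal S:\|v\|_t^2\le U\}$ and $2\mathcal C_j$ are compact and convex, so the minimax theorem gives
$$\min_v\max_s\big\{\kappa^{-2}\langle u,D_ls\rangle-\langle v,s\rangle_t\big\}=\max_s\big\{\kappa^{-2}\langle u,D_ls\rangle-\sqrt U\,\|s\|_t\big\}.$$
By (2.3) and regularity, $\kappa^{-2}\langle u,D_ls\rangle\le\sqrt U(\|s\|_t+\tau_j)$. The right side above is therefore at most $\tau_j\sqrt U$. The absolute value in (2.5) follows from the symmetry of $2\mathcal C_j$. ∎

**Lemma 2.** *Every multiplier $\omega_{a,t}$ is positive. If step $t$ is regular and $a=(l,j)$ has $j\ge j^*$, then (A.3) holds.*

*Proof of Lemma 2.* Since $j\ge J$, we have $h_a-s_t\in2\mathcal C_j$. From (2.3), $\rho\le1$ and $\tau_j\le A$, we get $U\le4A^2$. Hence $b\le9.5/250<1/22$. Because $1+\xi+\xi^2/2\ge1/2$,
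$$\omega\ge(1+\xi+\xi^2/2)(1-2b)>0.$$
We have $(1+\xi+\xi^2/2)(1-\xi+\xi^2/2)=1+\xi^4/4\ge1$, and $(1-z)^{-1}\le e^{1.1z}$ for $0\le z\le1/11$. It follows that
$$\omega^{-1}\le(1-\xi+\xi^2/2)\,e^{2.2b}.\tag{A.10}$$

Given $\mathcal F_{t-1}$, the next index is uniform on the unused indices. Given that index as well, its error has mean zero and variance at most $B^2\le A^2/4$. Since $|f-s_t|\le3A/2$,
$$\tfrac12\mathbb E_t\xi^2\le\tfrac54A^2\eta^2\|v\|_t^2\le\eta U/16.$$
Also
$$\mathbb E_t\xi=\eta\langle v,s^*-s_t\rangle_t+\eta\langle v,f-s^*\rangle_t.$$
If $j\ge j^*$, then $s^*-s_t\in2\mathcal C_j$ and $\|f-s^*\|_\infty\le\tau_j/2$. By (2.5) and the Cauchy–Schwarz inequality,
$$|\mathbb E_t\xi-\eta Z|\le\tfrac32\eta\tau_j\sqrt U\le\eta(U/16+9\tau_j^2).$$
Combining the two moment bounds gives
$$\mathbb E_t(1\pm\xi+\xi^2/2)\le1\pm\eta Z+b.$$
The plus sign gives the first part of (A.3). The minus sign and (A.10) give $\mathbb E_t\omega^{-1}\le\exp(-\eta Z+3.2b)$. The second part follows because $3.2b\le\eta(0.4U+29\tau_j^2)$. ∎

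**Lemma 3.** *For large $n$, all steps $t\le T$ are regular with probability at least $1-n^{-2q}$.*

*Proof of Lemma 3.* We use the matrix Chernoff inequality. Let $\Sigma$ be a sum of positive semidefinite $\nu\times\nu$ matrices of norm at most $H$. Suppose they are either independent or sampled uniformly without replacement from a finite collection. If $\mu=\lambda_{\min}(\mathbb E\Sigma)$, then
$$\mathbb P\{\lambda_{\min}(\Sigma)\le\mu/2\}\le\nu\,e^{-\mu/(8H)}\tag{A.11}$$
(Tropp, 2012, Theorem 1.1; Tropp, 2011, Theorem 2.2).

Let $\boldsymbol\phi(x)$ be the vector of values of an $L_2$-orthonormal basis of $\mathcal S$. By (2.1), $|\boldsymbol\phi(x)|^2\le CK^d\le Cn/\log^2n$. Apply (A.11) to $\Sigma=\sum_{i>T}\boldsymbol\phi(X_i)\boldsymbol\phi(X_i)^\top$. Assumption 2 gives $\mu\ge\rho n/2$. Thus, except with probability $Cn\exp\{-(\log n)^{3/2}/C\}\le n^{-2q}$,
$$\sum_{i>T}s(X_i)^2\ge\frac{\rho n}4\|s\|^2\quad\text{for all }s\in\mathcal S.$$
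For $t\le T$, the left side is at most $n\|s\|_t^2$. ∎

**Lemma 4.** *Let $s\in2\mathcal C_{j^*}$ and $r=|\alpha|<p$. Then $\|\partial^\alpha s\|_\infty\le CA$. Moreover, for every box $I$ and $0\le k\le k_n$,*
$$\|\partial^\alpha s\|_I\le C2^{kr}\big(\|s\|+A|I|^{1/2}2^{-kp}\big).$$

*Proof of Lemma 4.* By (A.1), there are $s^{[k]}\in\mathcal S_k$ with $\|s-s^{[k]}\|_\infty\le2eA2^{-kp}$, and we may take $s^{[k_n]}=s$. Apply (2.1) to the successive differences of these splines and sum the geometric series, using $r<p$. This gives
$$\|\partial^\alpha(s-s^{[k]})\|_\infty\le CA2^{-k(p-r)}.$$
Now apply (2.1) to $s^{[k]}$. On each cell $Q$ of side $2^{-k}$,
$$\sup_Q|\partial^\alpha s|\le C2^{kr}\Big\{\Big(\frac1{|Q|}\int_Qs^2\Big)^{1/2}+A2^{-kp}\Big\}.$$
Taking $k=0$ proves the first claim. For the second, square the inequality, multiply by $|I\cap Q|$, and sum over $Q$, using $|I\cap Q|\le|Q|$ in the first term. ∎

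### A.3 Proof of Theorem 2

Let $\ell=\log M$ in part (a) and $\ell=\log(Mn)$ in part (b). Put $h_0=\{\ell/(n|I|)\}^{1/(2p)}$. The condition on $\ell$ is equivalent to $|I|h_0^{-d}\ge\ell$. Divide $I$ into $\nu^d$ equal cubes of side $h$, where $\nu=\lceil12|I|^{1/d}/h_0\rceil$. Since $\ell\ge\log2$, we have $\nu^d\ge12\ell\ge8$ and $h_0/14\le h\le h_0$.

Let $\chi$ be a nonzero smooth function supported in $(0,1)^d$, with $|\chi|\le1$. Let $z_k$ be the lower corner of the $k$th small cube. For $w\in\{0,1\}^{\nu^d}$, put
$$f_w(x)=\epsilon h^p\sum_kw_k\,\chi\{(x-z_k)/h\}.$$
Fix the constant $\epsilon>0$ so small that all such functions lie in $\mathcal H(p,B)$ and $R\epsilon^2/\sigma^2\le\gamma/2$.

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{\nu^d/8}\ge e^\ell\ge M$ words, including zero, with pairwise Hamming distances at least $\nu^d/8$. Let $f_1=0,f_2,\dots,f_M$ be $M$ of the corresponding functions, and take $g_{\alpha,m}=\partial^\alpha f_m$. The best pilot has zero loss at each $f_m$. The pilots are at least $2\Delta$ apart in $\|\cdot\|_I$, where
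$$\Delta^2=\tfrac1{32}\,\epsilon^2\|\partial^\alpha\chi\|^2\,|I|\,h^{2(p-r)}\ge c\,\Gamma(\ell).$$
Hence the events $E_m=\{\|\hat g-g_{\alpha,m}\|_I<\Delta\}$ are disjoint.

Let $P_m$ be the law of the data under $f_m$. The second moment of $dP_m/dP_1$ under $P_1$ is
$$\exp\Big\{\sigma^{-2}\sum_if_m(x_i)^2\Big\}\le\exp\{Rn|I|\epsilon^2h_0^{2p}/\sigma^2\}\le e^{\gamma\ell/2}.$$
As in Brown and Low (1996), the Cauchy–Schwarz inequality gives
$$P_m(E_m)^2\le e^{\gamma\ell/2}P_1(E_m).\tag{A.12}$$

*(a)* If $P_1(E_1^c)\ge1/16$, the risk at $f_1$ is at least $\Delta^2/16$. Otherwise some $m\ge2$ has $P_1(E_m)\le1/\{16(M-1)\}\le1/(8M)$. Then (A.12) gives $P_m(E_m)\le1/2$, so the risk at $f_m$ is at least $\Delta^2/2$.

*(b)* By Markov's inequality, $P_1(E_1^c)\le n^{-\gamma}\Gamma(\ell)/\Delta^2\le n^{-\gamma/2}/16$ for large $n$. So some $m\ge2$ has $P_1(E_m)\le n^{-\gamma/2}/(8M)$. Since $e^{\gamma\ell/2}\le Mn^{\gamma/2}$, (A.12) again gives $P_m(E_m)\le1/2$. The risk at $f_m$ is at least $\Delta^2/2$.

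*(c)* Use the same construction with $\nu=\lceil(2n)^{1/d}\rceil$. At least half of the open small cubes contain no design point. Let $w$ be their indicator, and include $0$ and $\partial^\alpha f_w$ among the pilots. The data have the same law under $0$ and $f_w$. One of the two risks is therefore at least $\|\partial^\alpha f_w\|^2/4\ge c\,n^{-2(p-r)/d}$. ∎

### A.4 Proofs of the Corollaries

*Proof of Corollary 1.* We split the noise, as in Nemirovski (2000). Draw $z_1,\dots,z_n$ independently from $N(0,\sigma^2)$, and put
$$y_i'=y_i+z_i/\sqrt{\log n},\qquad y_i''=y_i-z_i\sqrt{\log n}.$$
The two samples are jointly normal and uncorrelated, so they are independent. Compute the pilots from $y'$. The bias of a linear estimator is unchanged, and its variance is multiplied by $1+1/\log n$.

Apply Theorem 1 to $y''$, conditionally on $y'$. For large $n$ its assumptions hold, since $B=\log n$ exceeds both $L$ and $\sigma(1+\log n)^{1/2}$. We have $B^2/\rho=n^{o(1)}$ and $\psi_n^{1-r/p}\le n^{-e_r+o(1)}$. Taking expectations over $y'$ completes the proof. ∎

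*Proof of Corollary 2.* Let $n_2=n-n_1$, and condition on the first $n_1$ observations and on all design points. The design density is bounded below. So (A.11) for independent matrices shows that the last $n_2$ points satisfy Assumption 2, except with probability at most $Cn\exp(-c\log^2n)$.

The bound (A.9) holds for every design, so the exceptional event contributes $O(|I|n^{-2})$ to the risk. Outside that event, Theorem 1 applies with sample size $n_2=n^{1-o(1)}$ once $n$ is large. Its remainder is at most $|I|^{r/p}n^{-e_r+o(1)}$. Taking expectations completes the proof. ∎
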